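\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rt}{\mathrm{t}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Eigenvector Proof of Stability for
Passivity-Controlled Islanded AC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strehle, Nahata, Malan, Hohmann, and Ferrari-Trecate showed that an islanded AC microgrid with dynamic lines, ZIP and exponential loads, and port-Hamiltonian or passivating PI inverter controllers is equilibrium-independent passive and asymptotically stable. We give a short, self-contained proof. As in the original, an equilibrium is assumed to exist and the loads satisfy a passivity inequality at its voltages. In place of LaSalle's theorem we examine one left eigenvector of the Jacobian. An energy identity removes its components at the inverter inputs, after which the control gains drop out. A single argument thus gives local exponential stability for all port-Hamiltonian controllers and all passivating PI controllers with a definite damping matrix, with or without local loads. For semidefinite damping, we show that the conclusion fails in exactly two degenerate cases. The load inequalities are verified by hand, using the Cauchy--Schwarz inequality.
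\end{abstract}

\section{Introduction}
In an islanded AC microgrid (ImG), voltage and frequency are maintained by inverter-based distributed generation units (DGUs). Since units and loads come and go, one wants stability certificates that depend neither on the topology nor on knowledge of the operating point. The main theorem of Strehle \emph{et al.} \cite[Theorem~1]{S21} is such a certificate, based on equilibrium-independent passivity (EIP) \cite{Hines}. It covers dynamic lines, constant impedance, current, power (ZIP) and exponential (EXP) loads, and any mixture of two controller families: a port-Hamiltonian design and the PI design of \cite{N19}. The framework is developed further in \cite{S24}.

The difficulty is that the DGUs are not strictly passive, so the total storage is only a weak Lyapunov function. Earlier work deals with this in two ways. The first is to compute the invariant set in LaSalle's theorem. In \cite{S21} this is done for port-Hamiltonian DGUs after a state transformation, and then adapted to local loads. The PI case is referred to \cite{N21} and to a similar derivation by Tucci and Ferrari-Trecate \cite{TF}, who treat linear networks with quasi-stationary lines. The passivity of the loads is imported from \cite{S20}, where it rests on eigenvalues found by computer algebra.

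The second way is to place stronger hypotheses on the buses. Watson \emph{et al.} \cite{W20} obtain a brief LaSalle argument by assuming that each bus is output-strictly passive and asymptotically stable in isolation. For the DGUs considered here, the available storage functions give no output-strictness, and stability in isolation is part of what must be proved. Decentralized frequency-domain criteria such as \cite{HL} likewise require conditions to be verified for each device.

The contributions of this note are three-fold. \emph{First}, we prove the theorem without computing an invariant set. Written with the \emph{inverse} of the storage matrix, the dissipation of either controller sits exactly at the inverter input. An undamped \emph{left} eigenvector therefore vanishes there, never meets the control gains, and is shown to be zero from two columns of the open-loop plant. This yields exponential stability of any equilibrium that satisfies the load inequalities, provided each DGU has a definite damping matrix. \emph{Second}, for passivating PI gains with semidefinite damping, we determine exactly when the conclusion remains true. \emph{Third}, we derive the monotonicity of both load types from one application of the Cauchy--Schwarz inequality. The result holds on the whole annulus of admissible voltages, whereas integrating the Jacobian along segments, as in \cite{Ru}, needs a convex domain.

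Two ingredients are borrowed. The block structure \eqref{eq:dgu} of the dual Lyapunov inequality for PI controllers is due to \cite[Proposition~3]{TF}, where it serves controller synthesis. Testing a semidefinite Lyapunov equation with a left eigenvector is the classical link between controllability and stability \cite{Hautus,Wimmer}. Our observation is that the port-Hamiltonian controller has the same block structure, and that the test can then be applied to the entire loaded network at once.

\subsection{Preliminaries and notation}
We write $\One$ for an identity matrix, $|\cdot|$ for the Euclidean norm, $\xi^\HH$ for the conjugate transpose, and
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
A bar marks an equilibrium value. A system with input $d$ and output $z$ is EIP on a region if each equilibrium in the region has a positive definite storage function $H$ with $\dot H\le(z-\bar z)^\T(d-\bar d)$ in that region.

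The only stability theorem we need for the main result is Lyapunov's indirect method \cite[Ch.~4]{Khalil}: an equilibrium of a $C^1$ vector field is locally exponentially stable if the Jacobian there is Hurwitz, i.e., all its eigenvalues have negative real part.

\section{Modeling and Problem Formulation}
\subsection{Islanded AC Microgrid Model}
We use the model of \cite{S21}. The buses $\MM=\DD\cup\LL$ are DGUs and lone-standing loads, joined by lines $l\in\PP$. The set $\LL^+\supseteq\LL$ consists of all buses that carry a load, including DGUs with a local load. We put $B_{kl}=1$ if line $l$ leaves bus $k$, $B_{kl}=-1$ if it enters $k$, and $B_{kl}=0$ otherwise.

\begin{assumption}\label{as:model}
Signals are balanced and expressed in a common $dq$ frame rotating at $\omega_0$. The network is connected. Resistances, inductances, and capacitances are positive, and load parameters are nonnegative.
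\end{assumption}

The state $x$ collects the charges $q_k=C_kV_k$, the line fluxes $\phi_l=L_lI_l$, the filter fluxes $\phi_{\rt i}=L_{\rt i}I_{\rt i}$, and the integrator states $v_i$, all in $\mathbb{R}^2$. Line capacitances are lumped into $C_k$. For $k\in\MM$, $l\in\PP$, $i\in\DD$,
\begin{subequations}\label{eq:model}
\begin{align}
\dot q_k&=\omega_0Jq_k+I_{\rt k}-f_k(V_k)-\textstyle\sum_lB_{kl}I_l+d_k,\label{eq:bus}\\
\dot\phi_l&=\omega_0J\phi_l-R_lI_l+\textstyle\sum_kB_{kl}V_k,\label{eq:line}\\
\dot\phi_{\rt i}&=\omega_0J\phi_{\rt i}-R_{\rt i}I_{\rt i}-V_i+u_i,\label{eq:filter}\\
\dot v_i&=V_i^*-V_i.
\end{align}
\end{subequations}
Here $u_i$ is the inverter voltage and $V_i^*$ a constant reference. We set $I_{\rt k}=0$ for $k\in\LL$ and $f_k=0$ for $k\notin\LL^+$. The injections $d_k$ are zero in \cite{S21}; we keep them so that the composite system has a port $(d_k,V_k)_{k\in\MM}$.

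A load with active and reactive powers $P(r)$, $Q(r)$ at amplitude $r=|V|>0$ draws the current
\begin{equation}\label{eq:load}
f(V)=\bigl(P(r)V+Q(r)JV\bigr)/r^2 .
\end{equation}
For ZIP loads, $P=Y_\rP r^2+I_\rP r+P_\rP$ and $Q=Y_\rQ r^2+I_\rQ r+P_\rQ$. For EXP loads, $P=P_0(r/V_0)^{n_\rP}$ and $Q=Q_0(r/V_0)^{n_\rQ}$ with $V_0>0$. We call $r$ \emph{admissible} if
\begin{equation}\label{eq:adm}
P>0,\qquad 4P\,(rP'-P)>(rQ'-2Q)^2 .
\end{equation}
Since $P\ge0$, the second inequality implies the first. For ZIP and EXP loads it reads, respectively,
\begin{gather}
\begin{aligned}
Y_\rP^2r^4+Y_\rP I_\rP r^3>{}&\tfrac14I_\rQ^2r^2+(I_\rP P_\rP+I_\rQ P_\rQ)r\\
&+P_\rP^2+P_\rQ^2,
\end{aligned}\label{eq:zip}\\
4(n_\rP-1)P(r)^2>(n_\rQ-2)^2Q(r)^2 .\label{eq:exp}
\end{gather}
These are the load conditions of \cite[Proposition~3]{S21}.\footnote{The term $I_\rQ^2$ is misprinted there as $I_\rQ$. The square is confirmed by the eigenvalue formula \cite[Eq.~(29)]{S20}, from which the condition is derived.} The admissible amplitudes form an open interval, as one sees on dividing \eqref{eq:zip} by $r^3$ and \eqref{eq:exp} by $r^{2n_\rQ}$.

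\subsection{Problem Formulation}
\begin{assumption}\label{as:eq}
For a constant input $\bar d$, the closed loop has an equilibrium $\bar x$ at which $|\bar V_k|$ is admissible for every $k\in\LL^+$.
\end{assumption}
Existence is also presupposed in \cite{S21}, whose proof starts from models shifted to the equilibrium. Section~\ref{sec:examples} shows that it cannot be deduced from the other hypotheses.

\begin{problem}
Show that the ImG is EIP and that $\bar x$ is asymptotically stable for $d=\bar d$.
\end{problem}
As in \cite{S21}, frequency stability is included, because a constant nonzero $dq$ voltage is a three-phase signal of frequency $\omega_0$.

\section{Control Design}\label{sec:control}
In this section we drop the subscripts $i$ and $\rt$. Both controller families have the form $u=K_1V+K_2I+K_3v+u_0$ with constant coefficients. In the coordinates $(q,\phi,v)$, an isolated DGU without load then has the state matrix
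\begin{equation}\label{eq:F}
F=\begin{bmatrix}
\omega_0J&\One/L&0\\
F_{21}&F_{22}&K_3\\
-\One/C&0&0
\end{bmatrix},
\end{equation}
where only the middle row depends on the gains. We show that in both cases there are a symmetric matrix $X=\Diag[C\One,X']\succ0$, with $X'\in\mathbb{R}^{4\times4}$, and a \emph{damping matrix} $S\succeq0$ such that
\begin{equation}\label{eq:dgu}
FX+XF^\T=-2\Diag[0,S,0].
\end{equation}

\subsection{Port-Hamiltonian Controllers}
Let $\alpha\prec0$, $\nu\succ0$, $\kappa\succ0$ be diagonal $2\times2$ gains. With $M=\nu+L\kappa$ and $w=I+\omega_0CJV^*-\kappa v$, the control law is
\begin{equation}\label{eq:phs}
u=\alpha\nu^{-1}w-M(V-V^*)+RI-\omega_0LJI+V .
\end{equation}
It gives $L\dot w=\alpha\nu^{-1}w-\nu(V-V^*)$, and the variables $(Lw,q,-\kappa v)$ obey the closed-loop model of \cite[Sec.~IV-B]{S21}.\footnote{The feedback formula printed in \cite{S21} lacks the factor $\nu^{-1}$ in its integral term, and agrees with that model for $\nu=\One$. We follow the model, since the theorem is stated for it.}

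The middle row of $F$ is $[-M/C,\ \alpha\nu^{-1}/L,\ -\alpha\nu^{-1}\kappa]$. Take
\begin{equation}\label{eq:X}
X=\begin{bmatrix}C\One&0&0\\0&LM&L\One\\0&L\One&\kappa^{-1}\end{bmatrix},
\end{equation}
which is positive definite because $LM-L^2\kappa=L\nu\succ0$. Then
\begin{equation}\label{eq:FX}
FX=\begin{bmatrix}\omega_0CJ&M&\One\\-M&\alpha&0\\-\One&0&0\end{bmatrix},
\end{equation}
so \eqref{eq:dgu} holds with $S=-\alpha\succ0$.

\subsection{Passivity-Based PI Controllers}
Following \cite[Sec.~IV-C]{S21}, PI gains are \emph{passivating} if $F^\T\Pi+\Pi F\preceq0$ for some $\Pi=\Diag[\One,\Pi']\succ0$. Put $X=C\,\Pi^{-1}$, so that $FX+XF^\T\preceq0$. By \eqref{eq:F}, the first and third diagonal blocks of this matrix are zero. A semidefinite matrix vanishes in every row and column that has a zero diagonal entry, which gives \eqref{eq:dgu}.

The synthesis of \cite[Problem~3]{TF}, which \cite{N19} extends, imposes $S\succ0$. Only the semidefinite inequality is stated in \cite{S21}, so we treat singular $S$ as well.

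\section{Modular Stability Analysis}
\subsection{Equilibrium-Independent Passivity of Loads}
\begin{lemma}\label{lem:load}
For every compact interval $\mathcal I$ of admissible amplitudes there is $\varepsilon>0$ such that
\begin{equation}\label{eq:mono}
(V-W)^\T\bigl(f(V)-f(W)\bigr)\ge\varepsilon|V-W|^2
\end{equation}
whenever $|V|,|W|\in\mathcal I$. In particular, the Jacobian $Df(V)$ has a positive definite symmetric part if $|V|$ is admissible.
\end{lemma}
\begin{IEEEproof}
Replacing $P$ by $P-\varepsilon r^2$ subtracts $\varepsilon V$ from $f(V)$, and preserves \eqref{eq:adm} on $\mathcal I$ for small $\varepsilon$. It therefore suffices to show that \eqref{eq:adm} makes the left side of \eqref{eq:mono} nonnegative.

Put $p=P/r>0$ and $g=Q/r^2$. Divided by $r^6$, the second inequality in \eqref{eq:adm} says $(g')^2<(p^2)'\,(-r^{-2})'$. Let $s=|W|\le r=|V|$, and denote evaluation by subscripts. The Cauchy--Schwarz inequality on $[s,r]$ gives
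\[
(g_r-g_s)^2\le(p_r^2-p_s^2)(s^{-2}-r^{-2}).
\]
With $V^\T W=rs\cos\theta$ and $V^\T JW=rs\sin\theta$, the left side of \eqref{eq:mono} equals
\[
rp_r+sp_s-(sp_r+rp_s)\cos\theta+rs(g_r-g_s)\sin\theta .
\]
This is nonnegative, since the squared amplitude of the sinusoid is at most
\[
(sp_r+rp_s)^2+(p_r^2-p_s^2)(r^2-s^2)=(rp_r+sp_s)^2 .
\]
The last claim follows by letting $W\to V$ in \eqref{eq:mono}.
\end{IEEEproof}

\subsection{Stability of a Modular Islanded AC Microgrid}
Let $X\succ0$ now denote the block diagonal matrix with blocks $X_i$ for $i\in\DD$, $C_j\One$ for $j\in\LL$, and $L_l\One$ for $l\in\PP$. Define
\[
H(x)=\tfrac12\tilde x^\T X^{-1}\tilde x,\qquad \tilde x=x-\bar x .
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:model} and~\ref{as:eq} hold, and let each DGU have a port-Hamiltonian or a passivating PI controller.
\begin{enumerate}
\item[(a)] The ImG is EIP, with storage $H$, on the region where all load amplitudes are admissible.
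\item[(b)] If $S_i\succ0$ for all $i\in\DD$, as is automatic for port-Hamiltonian controllers, then $\bar x$ is locally exponentially stable.
\item[(c)] For arbitrary $S_i\succeq0$, the equilibrium $\bar x$ is locally exponentially stable, except in the following two cases, in which it is not even asymptotically stable:
\begin{enumerate}
\item[E.1] some integral gain $K_{3,i}$ is singular;
\item[E.2] the ImG has no load at all, and the $F_i$ have a common imaginary eigenvalue, with eigenvectors whose voltage components are equal and nonzero.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For a complex vector $\xi$ of the size of $x$, let $a_k,b_i,c_i,e_l$ be its blocks in the positions of $q_k,\phi_{\rt i},v_i,\phi_l$. Let $A_0$ be the closed-loop state matrix with the load currents deleted. The diagonal blocks of $A_0X$ are $F_iX_i$, $\omega_0C_jJ$, and $\omega_0L_lJ-R_l\One$. Its only other blocks are $-B_{kl}\One$ in position $(q_k,\phi_l)$ and $B_{kl}\One$ in position $(\phi_l,q_k)$, which cancel in the symmetric part. By \eqref{eq:dgu},
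\begin{equation}\label{eq:energy}
-\re\xi^\HH A_0X\xi=\psi(\xi):=\sum_{i\in\DD}b_i^\HH S_ib_i+\sum_{l\in\PP}R_l|e_l|^2 .
\end{equation}

(a) For $\xi=X^{-1}\tilde x$ we have $a_k=V_k-\bar V_k$ and
\begin{equation}\label{eq:Hdot}
\begin{aligned}
\dot H={}&-\psi(\xi)-\sum_{k\in\LL^+}a_k^\T\bigl(f_k(V_k)-f_k(\bar V_k)\bigr)\\
&+\sum_{k\in\MM}a_k^\T(d_k-\bar d_k).
\end{aligned}
\end{equation}
The first two terms are nonpositive by \eqref{eq:energy} and Lemma~\ref{lem:load}.

(b) Let $A$ be the Jacobian at $\bar x$. Then $AX$ is $A_0X$ with $G_k=Df_k(\bar V_k)$ subtracted in position $(q_k,q_k)$. Suppose that $\xi^\HH A=\lambda\xi^\HH$ with $\xi\ne0$ and $\re\lambda\ge0$. Multiplication by $X\xi$ gives
\[
0\le(\re\lambda)\,\xi^\HH X\xi=-\psi(\xi)-\sum_{k\in\LL^+}\re a_k^\HH G_ka_k .
\]
By Lemma~\ref{lem:load}, no term on the right is positive. Hence all of them vanish:
\begin{equation}\label{eq:zero}
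\re\lambda=0,\quad S_ib_i=0,\quad e_l=0,\quad a_k=0\ \ (k\in\LL^+).
\end{equation}
Since $S_i\succ0$, we get $b_i=0$. Now read off two columns of $\xi^\HH A=\lambda\xi^\HH$, using \eqref{eq:F}. The column of $\phi_{\rt i}$ reduces to $a_i^\HH/L_{\rt i}=0$, so all the $a_k$ vanish. The column of $q_i$ then reduces to $-c_i^\HH/C_i=0$. Thus $\xi=0$, a contradiction. So $A$ is Hurwitz, which proves (b).

(c) If $A$ is not Hurwitz, take $\xi$ as above; \eqref{eq:zero} still holds. The form of $AX+XA^\T\preceq0$ vanishes at $\xi$, so this matrix annihilates $\xi$. As $A^\T\xi=-\lambda\xi$, the vector $y=X\xi$ satisfies $Ay=\lambda y$. Its line currents are $e_l=0$ and its bus voltages are $a_k$. By \eqref{eq:line} and connectedness, all $a_k$ equal one vector $a$. If $a\ne0$, then $\LL^+$ is empty by \eqref{eq:zero}, and $F_iy_i=\lambda y_i$ for all $i$; this is E.2. If $a=0$, the linearization of \eqref{eq:bus} shows that the filter currents of $y$ vanish, and \eqref{eq:filter} then puts its integrator blocks in $\ker K_{3,i}$. As $y\ne0$, this is E.1.

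Conversely, under E.1, shifting $\bar v_i$ along $\ker K_{3,i}$ gives a line of equilibria. Under E.2 the dynamics are affine, and stacking the eigenvectors with zero line currents gives arbitrarily small solutions $\tilde x$ that do not decay.
\end{IEEEproof}

Parts (a) and (b) are \cite[Theorem~1]{S21} for controllers with definite damping. Part (c) settles every remaining choice of passivating gains.

\subsection{Region of Attraction and Actuator Saturation}
Linearizing does not forfeit the region of attraction that LaSalle's theorem would provide. This follows by the standard device of combining a weak Lyapunov function with a quadratic one.

\begin{corollary}
In the setting of Theorem~\ref{thm}, exclude E.1 and E.2 and let $d=\bar d$. If all load amplitudes are admissible on $\Omega=\{H\le h\}$, then every solution starting in $\Omega$ converges exponentially to $\bar x$.
\end{corollary}
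\begin{IEEEproof}
Put $\sigma=\sum_{k\in\LL^+}|V_k-\bar V_k|^2$. The ellipsoid $\Omega$ is compact and, by (a), forward invariant. On $\Omega$, \eqref{eq:Hdot} and Lemma~\ref{lem:load} give $\dot H\le-\varepsilon\sigma$. The loads are the only nonlinearity and are $C^1$ on $\Omega$, so $\dot{\tilde x}=A\tilde x+\rho$ with $|\rho|^2\le\gamma\sigma$ for a constant $\gamma$. Since $A$ is Hurwitz, $A^\T Z+ZA=-\One$ has a solution $Z\succ0$, and
\[
\tfrac{d}{dt}\,\tilde x^\T Z\tilde x\le-\tfrac12|\tilde x|^2+2\gamma\|Z\|^2\sigma .
\]
Hence the positive definite quadratic form $\tilde x^\T Z\tilde x+2\gamma\|Z\|^2H/\varepsilon$ has derivative at most $-\frac12|\tilde x|^2$ on $\Omega$.
\end{IEEEproof}

\begin{remark}
In \cite[Proposition~4]{S21}, a saturated DGU is modeled by a constant $u_i$ and no integrator. For this model, \eqref{eq:dgu} holds with the third block deleted, $X_i=\Diag[C_i\One,L_{\rt i}\One]$, and $S_i=R_{\rt i}\One\succ0$. Under Assumption~\ref{as:eq}, the proofs of (a) and (b) apply to such DGUs unchanged, except that there is no block $c_i$ to eliminate.
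\end{remark}

\section{Examples}\label{sec:examples}
Two examples show that the qualifications in Theorem~\ref{thm} belong to the statement and not to our method.

\emph{An equilibrium need not exist.} Let one DGU feed a load with $P=Y_\rP r^2+I_\rP r$, $Y_\rP>0$, and $Q=0$ through a line of impedance $z=R_l+\mathrm{i}\omega_0L_l$. Every amplitude is admissible. In complex notation, a steady load voltage $V$ for $\bar d=0$ satisfies
\[
V^*/z=\bigl(1/z+Y_\rP+I_\rP/|V|+\mathrm{i}\omega_0C_j\bigr)V .
\]
The real part of the bracket exceeds $I_\rP/|V|$, so $|V^*|/|z|>I_\rP$. For larger $I_\rP$ there is no equilibrium.

\emph{Passivating gains need not be stabilizing.} The identity \eqref{eq:FX} holds for any $2\times2$ matrix $\alpha$. With $\alpha=J$, the gains in \eqref{eq:phs} are passivating PI gains with $S=0$ and invertible $K_3$. An ImG of identical such DGUs, with a common reference and no loads, has an equilibrium. If all DGUs start in the same state and the line currents start at zero, the line currents stay zero and $H$ is conserved. This is case E.2. The choice $\alpha=0$ gives $K_3=0$, which is case E.1.

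\section{Conclusion}
Given an equilibrium with admissible load voltages, the stability theorem of \cite{S21} follows from one identity per DGU, one inequality per load, and one left eigenvector. With definite damping, the decisive step involves neither the control gains nor the topology, so no separate analysis is needed for the two controller families or for local loads. The convergence obtained is exponential. With semidefinite damping, the only exceptions are a singular integral gain and a common undamped mode in a network without loads.

\begin{thebibliography}{13}
\bibitem{S21} F.~Strehle, P.~Nahata, A.~J. Malan, S.~Hohmann, and G.~Ferrari-Trecate, ``A unified passivity-based framework for control of modular islanded AC microgrids,'' arXiv:2104.02637, 2021.

\bibitem{Hines} G.~H. Hines, M.~Arcak, and A.~K. Packard, ``Equilibrium-independent passivity: A new definition and numerical certification,'' \emph{Automatica}, vol.~47, pp. 1949--1956, 2011.

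\bibitem{N19} P.~Nahata and G.~Ferrari-Trecate, ``Passivity-based voltage and frequency stabilization in AC microgrids,'' in \emph{Proc. European Control Conference}, 2019.

\bibitem{S24} F.~Strehle, ``A framework for decentralized stabilization in networked energy systems: A passivity-based approach,'' Ph.D. dissertation, Karlsruhe Institute of Technology, 2024.

\bibitem{N21} P.~Nahata, ``Hierarchical control of islanded microgrids with flexible structures,'' Ph.D. dissertation, EPFL, 2021.

\bibitem{TF} M.~Tucci and G.~Ferrari-Trecate, ``A scalable line-independent design algorithm for voltage and frequency control in AC islanded microgrids,'' Tech. Rep., arXiv:1703.02336, 2018.

\bibitem{S20} F.~Strehle, A.~J. Malan, S.~Krebs, and S.~Hohmann, ``Passivity conditions for plug-and-play operation of nonlinear static AC loads,'' arXiv:2002.05057, 2020.

\bibitem{W20} J.~D. Watson, Y.~Ojo, K.~Laib, and I.~Lestas, ``A scalable control design for grid-forming inverters in microgrids,'' arXiv:2012.11556, 2020.

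\bibitem{HL} L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play stability conditions for AC grids---Part I,'' arXiv:2609.07315, 2026.

\bibitem{Ru} X.~Ru, X.~Peng, J.~Chen, and F.~Liu, ``Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems,'' arXiv:2611.15240, 2026.

\bibitem{Hautus} M.~L.~J. Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp. 443--448, 1969.

\bibitem{Wimmer} H.~K. Wimmer, ``Inertia theorems for matrices, controllability, and linear vibrations,'' \emph{Linear Algebra Appl.}, vol.~8, pp. 337--343, 1974.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
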